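\documentclass[10pt, a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[margin=1.25in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\usepackage{cleveref}

\newcommand{\X}{\mathcal X}
\newcommand{\Hh}{\mathcal H}
\newcommand{\Gg}{\mathcal G}
\newcommand{\Mm}{\mathcal M}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Ex}{\mathbb E}
\newcommand{\ee}{\varepsilon}
\newcommand{\one}[1]{\mathbf 1_{#1}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\relint}{rel\,int}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\title{Optimal e-classes for constrained i.i.d.\ hypotheses\\ exist only on countable sample spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

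\begin{abstract}\noindent
When a null hypothesis is defined by finitely many regular constraints, every e-variable is dominated by an admissible one. The same holds for e-processes if the constraints are imposed conditionally on the past. \citet{clerico2024} asked for the corresponding optimal class under i.i.d.\ sampling. We prove that it exists if, and only if, the sample space is countable, both for e-processes and for samples of any fixed size $n\geq2$. Regularity of the test is no protection: already for the mean of a variable in $[0,1]$, there is an infinitely differentiable e-process, constant after five rounds, that no admissible e-process dominates, even among universally measurable ones. The proof identifies which families can arise as the improvements of a smooth e-variable, and combines this with a fractional form of the non-treeability of the group $F_2\times\Z$.
\end{abstract}

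\section{Introduction}

An \emph{e-variable} is a non-negative statistic whose expectation is at most one under the null hypothesis. An \emph{e-process} is a sequence of statistics that keeps this bound at stopping times, and so can be monitored while the data arrive \citep{ramdas2025}. If one e-process is everywhere at least as large as another, it rejects no later, at every level and on every data sequence. Before choosing an alternative or a utility, one would therefore like to discard all the procedures that can be improved in this way. When nothing is lost by doing so, what remains is the \emph{optimal} class, or minimal complete class.

\citet{clerico2024} determined this class for a single observation and a \emph{properly constrained} hypothesis, such as that of a given mean on $[0,1]$. It consists of the non-negative functions $1-\lambda\cdot\Phi$, where $\Phi$ is the constraint. This justifies the form of the bets used by \citet{waudby2024} and \citet{orabona2024}, and it was extended to much more general constraints by \citet{larsson2025}. In its conclusion, \citet{clerico2024} asks for the optimal class of e-processes, in two settings: constraints that hold conditionally on the past, and i.i.d.\ observations. The first has since been settled, and the answer is the class of predictable products of maximal single-round e-variables \citep{clerico2025,clerico2026}. For the second, \citet{clerico2025} showed that such products do not suffice, which left open what should replace them.

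We show that on an uncountable sample space nothing can replace them. Under i.i.d.\ sampling the optimal class of e-processes exists exactly when the sample space is countable, whatever the constraint, and the same is true of e-variables based on $n\geq2$ observations. The counterexamples can be chosen smooth, for e-processes and for $n\geq3$. They can also be placed within a factor $1\pm\ee$ of any betting strategy that stays clear of ruin during its first five rounds.

Examples of hypotheses without an optimal class were given by \citet[Proposition 2]{clerico2024}, following a suggestion of M.~Larsson, and in Section 6 of \citet{larsson2025}. There, the hypothesis is built for the purpose. Here it is the standard one of non-parametric mean testing, and it has an optimal class in both its single-round and its conditional versions. Our results are also compatible with the admissibility theory of \citet{ramdas2020} for nulls with a reference measure, since the i.i.d.\ nulls in our counterexamples have none.

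The difficulty comes from the fact that the expectation of an $n$-round statistic is a polynomial in the sampling law. Validity thus becomes a \emph{copositivity} condition. We borrow from the theory of copositive matrices the principle that a zero of the form prevents the entries on its support from being lowered \citep{hoffman1973,dickinson2013}, and develop it into a universality theorem for smooth kernels. This lets us encode in an e-variable the task of choosing a maximal fractional forest in a graph. \citet{adams1988} and \citet{pemantle2000} showed that non-amenable products have no measurable, or invariant, spanning trees. As e-variables form a convex set, we need a fractional version of this fact, which we prove by a different argument.

Throughout, domination is pointwise, as in \citet{clerico2024}. We make no claim about orders defined by power or by expected log-growth.

\subsection{Structure}
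\Cref{sec:setting} contains the definitions and \Cref{sec:main} the main results. \Cref{sec:cop} reduces the fixed-sample problem to one about copositive kernels, which \Cref{sec:two} solves for two rounds. \Cref{sec:smooth} proves the universality theorem, and \Cref{sec:forests} applies it to fractional forests. \Cref{sec:proc} passes to e-processes. \Cref{sec:positive} gives the positive results and completes the proof of the dichotomy. Three routine lemmas are proved in \Cref{app:proofs}.

\subsection{Notation}
The sample space $\X$ is a closed subset of $\R^d$. We write $\langle P,f\rangle$ for the integral of $f$, $P^t$ for the $t$-fold product of $P$, and $\Ex_P$ for expectation when $X_1,X_2,\dots$ are independent draws from $P$. A \emph{path} is a finite sequence $x^t=(x_1,\dots,x_t)\in\X^t$, and $\one u$ is the indicator of the single path $u$. The supremum norm is $\|\cdot\|$. A function on $\X^t$ is \emph{smooth} if it is the restriction of a bounded $C^\infty$ function on $(\R^d)^t$.

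We let $\Mm$ be the set of finitely supported non-negative measures on $\X$, with the topology of weak convergence. For $p\in\Mm$, $p(x)$ is the mass of $x$ and $|p|$ the total mass. For any function $K:\X^n\to\R$, which we call a \emph{kernel}, we set
$$K[p]=\sum_{x^n\in\X^n}K(x^n)\,p(x_1)\cdots p(x_n)\,.$$

\section{Testing with i.i.d.\ data}\label{sec:setting}

A \emph{hypothesis} $\Hh$ is a non-empty set of Borel probability measures on $\X$.

\begin{definition}[E-variables and e-processes]
An \emph{$n$-round e-variable} is a Borel function $E:\X^n\to[0,+\infty)$ with $\langle P^n,E\rangle\leq1$ for all $P\in\Hh$. An \emph{e-process} is a sequence of Borel functions $E_t:\X^t\to[0,+\infty)$, $t\geq0$, with $\Ex_PE_\tau\leq1$ for all $P\in\Hh$ and all bounded stopping times $\tau$ of the natural filtration. A \emph{test martingale} is an e-process that starts at $1$ and is a martingale under every $P\in\Hh$.
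\end{definition}

We will also use these notions with ``universally measurable'' in place of ``Borel''. We say that $E'$ \emph{majorises} $E$ if $E'\geq E$ on every path. An e-process is \emph{maximal}, or admissible, if no other e-process majorises it. A class of e-processes is \emph{majorising} if it contains a majoriser of every e-process, and \emph{optimal} if, in addition, it lies inside every other majorising class. The same terms apply to $n$-round e-variables. The optimal class exists if, and only if, every element has a maximal majoriser \citep[Lemma 1]{clerico2024}. This fact is purely order-theoretic, so it applies in all these settings.

\begin{definition}[Properly constrained and rich hypotheses]
A hypothesis is \emph{properly constrained} if it has the form $\{P:\langle P,\|\Phi\|_1\rangle<+\infty,\ \langle P,\Phi\rangle=0\}$, where $\Phi:\X\to\R^m$ is continuous and $0\in\relint\conv\Phi(\X)$. It is \emph{rich} if it contains a properly constrained hypothesis on $\X$.
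\end{definition}

Rich hypotheses include the one-sided and two-sided nulls for a mean $\mu\in(0,1)$ on $[0,1]$. They also include the heavy-tailed nulls $\{P:\langle P,X\rangle=\mu,\ \langle P,X^2\rangle\leq1\}$ on $\R$, for $|\mu|<1$. From now on $\Hh$ is rich and $\Hh_0\subseteq\Hh$ is properly constrained. Apart from the convexity of $\Hh_0$, we only need the following property.

\begin{lemma}\label{lemma:anchor}
There is a finite $A\subseteq\X$ such that, for every finite $S\subseteq\X\setminus A$, the following holds for some $\eta>0$. Every $p\in[0,\eta]^S$ extends to a $P\in\Hh_0$ that is supported in $S\cup A$ and gives mass at least $\eta$ to each point of $A$.
\end{lemma}

In particular, every path has positive probability under some null law. So pointwise and quasi-sure domination coincide, and allowing the value $+\infty$ would change nothing.

\section{Existence of the optimal class}\label{sec:main}

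Our main result is the following dichotomy.

\begin{theorem}\label{thm:main}
For a rich hypothesis on a closed $\X\subseteq\R^d$, the following are equivalent.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item $\X$ is countable.
\item The optimal class of e-processes exists.
\item The optimal class of $n$-round e-variables exists for some $n\geq2$.
\item The optimal class of $n$-round e-variables exists for every $n\geq2$.
\end{enumerate}
This remains true for universally measurable e-processes and e-variables.
\end{theorem}

The negative half follows from a stronger statement. Call an e-process \emph{inexhaustible} if every universally measurable e-process that majorises it can be strictly increased on some single path and still be an e-process. Define inexhaustible $n$-round e-variables in the same way. Changing one value preserves measurability, so such an object has no maximal majoriser, in either the Borel or the universally measurable sense.

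\begin{theorem}\label{thm:smooth}
Let $\X$ be uncountable and $\Hh$ rich.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(a)] For each $n\geq2$ there is a bounded Borel kernel $K$, smooth if $n\geq3$, with the following property. If $W$ is a test martingale and $W_n$ is bounded away from zero, then $W_n-\ee K$ is an inexhaustible $n$-round e-variable for all small $\ee>0$.
\item[(b)] There are smooth functions $D_0=0,D_1,\dots,D_5$ with the following property. If $W$ is a test martingale and $W_1,\dots,W_5$ are bounded away from zero, then
$$E_t=W_t-\ee D_t\quad(t\leq5)\,,\qquad E_t=E_5\,W_t/W_5\quad(t>5)$$
is an inexhaustible e-process for all small $\ee>0$.
\end{enumerate}
\end{theorem}

With $W\equiv1$ we get a smooth e-process that is constant after five rounds. In general $E_t/W_t=1+O(\ee)$, uniformly over times and paths. For a bounded mean we may take $W$ to be the universal portfolio of \citet{orabona2024}. The resulting e-process has the same log-wealth up to $O(\ee)$, and no admissible e-process dominates it.

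Until the end of \Cref{sec:proc}, $\X$ is uncountable. Then $\X\setminus A$ contains a Cantor set, which we fix. We call a ball of $\R^d$ \emph{centred} if it is open and its centre belongs to this set. A centred ball contains a Cantor subset of $\X$, as well as infinitely many pairwise disjoint centred balls. We fix a centred ball $U$ whose closure $\bar U$ misses both $A$ and some point $w\in\X\setminus A$, and we put $O=\X\cap U$.

\section{Copositive kernels}\label{sec:cop}

A kernel $K$ on $\X^n$ is \emph{copositive} if $K[p]\geq0$ for all $p\in\Mm$. Its set of \emph{improvements} is
$$\Gg(K)=\{g:\X^n\to[0,+\infty)\;:\;K-g\text{ is copositive}\}\,.$$
No measurability is required in this definition.

\begin{lemma}\label{lemma:basic}
Let $K$ be a bounded kernel vanishing outside $V^n$, where $V\subseteq\X$. Every $g\in\Gg(K)$ vanishes outside $V^n$ and satisfies $g\leq n^n\|K\|$. If $g$ and $K$ are universally measurable, then $\langle P^n,K-g\rangle\geq0$ for every Borel probability measure $P$.
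\end{lemma}

\begin{definition}[Obstructions]
An \emph{obstruction} of order $n$ is a bounded, Borel, copositive kernel $K$ on $\X^n$, vanishing outside $O^n$, with the following property. For each universally measurable $g\in\Gg(K)$ there are $u\in\X^n$ and $\xi>0$ with $g+\xi\one u\in\Gg(K)$.
\end{definition}

Positive multiples of an obstruction are obstructions. By Zorn's lemma $\Gg(K)$ has maximal elements, and for an obstruction none of them is universally measurable.

\begin{proposition}\label{prop:reduction}
Every obstruction of order $n$ has the property stated in \Cref{thm:smooth}(a).
\end{proposition}
\begin{proof}
For small $\ee$ the function $E=W_n-\ee K$ is non-negative, so it is an e-variable by \Cref{lemma:basic}. Let $E+\ee g$, with $g\geq0$, be a universally measurable e-variable. Then $g[P]\leq K[P]$ for all finitely supported $P\in\Hh$.

Suppose that $u\in\X^n$ has only $k<n$ coordinates in $O$. Apply \Cref{lemma:anchor} to the points of $u$ outside $A$, with mass $\xi\leq\eta$ on those in $O$ and mass $\eta$ on the others. This gives $\xi^k\eta^{n-k}g(u)\leq(n\xi)^n\|K\|$, and $\xi\to0$ yields $g(u)=0$. So $g$ vanishes outside $O^n$.

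For any $p\in\Mm$, a small positive multiple of $p|_O$ extends to an element of $\Hh_0$ by adding mass on $A$. By homogeneity, $(K-g)[p]\geq0$. Hence $g\in\Gg(K)$, and we can increase it at one point without leaving $\Gg(K)$. By \Cref{lemma:basic}, the result again defines an e-variable.
\end{proof}

\section{Two rounds}\label{sec:two}

We start from a kernel in which some entries can be lowered only by solving a selection problem of Vitali type. We then add points that prevent every other entry from being lowered.

\begin{proposition}\label{prop:two}
There is an obstruction of order $2$.
\end{proposition}
\begin{proof}
Let $V_0=\{o\}\sqcup\R/\Z$. Define a symmetric kernel $K_0$ on $V_0$ as follows. It is $0$ at $(o,x)$ for $x\in\R/\Z$, it is $0$ at $(x,y)$ if $x\neq y$ and $x-y$ is rational, and it is $1$ elsewhere. Call the pairs $(o,x)$ and $(x,o)$, for $x\in\R/\Z$, \emph{free}. For $g\geq0$ vanishing off the free pairs, put $f_g(x)=(g(o,x)+g(x,o))/2$. Let $\Gg$ consist of those $g$ with $\sum_{x\in C}f_g(x)^2\leq1$ for every coset $C$ of $\mathbb Q/\Z$. Writing $p_C$ for the restriction of $p$ to $C$, we have
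$$(K_0-g)[p]=p(o)^2-2p(o)\sum_xf_g(x)p(x)+\sum_C\|p_C\|_2^2+\sum_{C\neq C'}|p_C|\,|p_{C'}|\,.$$
If $g\in\Gg$, this is at least $(p(o)-\sum_C\|p_C\|_2)^2$ by Cauchy--Schwarz. Conversely, take $p=f_g$ on a finite subset $S$ of a coset, and $p(o)=s=\sum_{x\in S}f_g(x)^2$. The right-hand side becomes $s-s^2$. So, for $g\geq0$ vanishing off the free pairs, $K_0-g$ is copositive if, and only if, $g\in\Gg$.

Suppose that we have extended $K_0$ to a symmetric Borel kernel $K_j$ on a standard Borel space $V_j\supseteq V_0$. Suppose that $K_j$ has values in $[-1,1]$ and unit diagonal, and that $K_j-g$ is copositive for all $g\in\Gg$ (extended by zero). For each pair $e=(u,v)\in V_j^2$ that is not free, including those with $u=v$, add a new point $w_e$. Let $c_e=\sqrt{(1+K_j(u,v))/2}$. On the enlarged space $V_{j+1}$, extend $K_j$ symmetrically by
$$K_{j+1}(w_e,x)=-c_e\ \text{ if }x\in\{u,v\}\,,\qquad K_{j+1}(w_e,x)=1\ \text{ for all other }x\in V_{j+1}\,.$$

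We check that copositivity is preserved. Fix $g\in\Gg$ and let $J=K_j-g$. Split a finitely supported $p$ on $V_j$ into its part $p'$ on $\{u,v\}$ and the rest $p''$. As $g$ vanishes on $\{u,v\}^2$, we have $J[p']=K_j[p']\geq c_e^2|p'|^2$. Also $J[p'']\leq|p''|^2$. Since $J[\lambda p'+p'']\geq0$ for all $\lambda\geq0$, the cross term in $J[p'+p'']$ is at least $-2\sqrt{J[p']J[p'']}$. Therefore
$$\sqrt{J[p]}\geq c_e|p'|-|p''|=-\langle p,K_{j+1}(w_e,\cdot)\rangle\,.$$
Adding masses $t_e$ on the new points, with sum $t$, we obtain
$$(K_{j+1}-g)\Big[p+\sum_et_e\delta_{w_e}\Big]\geq J[p]-2t\sqrt{J[p]}+t^2\geq0\,.$$

Let $K$ be the resulting kernel on $V=\bigcup_jV_j$. Then $\Gg\subseteq\Gg(K)$. For every pair $e=(u,v)$ that is not free, $K[\delta_u+\delta_v+2c_e\delta_{w_e}]=4c_e^2-8c_e^2+4c_e^2=0$. So every improvement of $K$ vanishes at $e$, and $\Gg(K)=\Gg$.

If $g\in\Gg$ is universally measurable, then $\sum_{r\in\mathbb Q/\Z}\int f_g(x+r)^2\,dx\leq1$. All the terms are equal, so $f_g=0$ almost everywhere. Thus $f_g$ vanishes on a whole coset $C$, and $g+\one{(o,x)}\in\Gg$ for $x\in C$. Finally, $V$ and $O$ are uncountable standard Borel spaces, hence Borel isomorphic \citep[Theorem 15.6]{kechris1995}. We transport $K$ to $O^2$ and extend it by zero.
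\end{proof}

\section{Improvements of smooth kernels}\label{sec:smooth}

The kernel just built is highly discontinuous. To obtain a smooth one, we first determine which families can be the improvements of a smooth kernel. Fix pairwise disjoint centred balls $B_0,B_1,\dots$ inside $U$.

\begin{definition}[Robust families]
Let $\Gg$ be a non-empty, uniformly bounded family of non-negative kernels on $\X^n$. Let $\beta$ be the upper semi-continuous envelope on $\Mm$ of $p\mapsto\sup_{g\in\Gg}g[p]$. We call $\Gg$ \emph{robust} if it contains every non-negative kernel $g$ such that $g[p]\leq\beta(p)$ for all $p\in\Mm$.
\end{definition}

The function $\beta$ is finite, homogeneous of degree $n$, and non-decreasing when mass is added. Robustness says that $\Gg$ is described by inequalities that are stable under small weak perturbations of $p$.

\begin{theorem}\label{thm:universal}
Let $n\geq3$ and let $C\subseteq B_0$ be compact. Let $\Gg$ be a non-empty, uniformly bounded family of non-negative kernels vanishing outside $C^n$. Then $\Gg=\Gg(K)$ for some smooth $K$ vanishing outside $O^n$ if, and only if, $\Gg$ is robust.
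\end{theorem}

The proof uses an approximation lemma. Let $\Mm_1$ be the set of probability measures in $\Mm$ supported in $\bar U$.

\begin{lemma}\label{lemma:quad}
For every lower semi-continuous $f:\Mm_1\to[0,+\infty)$ there are functions $Q_1,Q_2,\dots\in C^\infty(\R^d\times\R^d)$ such that $f(p)=\sup_iQ_i[p]$ for all $p\in\Mm_1$.
\end{lemma}

\begin{proof}[Proof of \Cref{thm:universal}]
If $\Gg=\Gg(K)$ with $K$ smooth, then $p\mapsto K[p]$ is continuous. So $\beta(p)\leq K[p]$, and $\Gg$ is robust.

Conversely, let $\Gg$ be robust. Put $V_j=B_0\cup\dots\cup B_j$ and $V=\bigcup_jV_j$. We construct compactly supported kernels $K_j\in C_c^\infty(V_j^n)$ with $\Gg\subseteq\Gg(K_j)$. For $K_0$, take any non-negative element of $C_c^\infty(B_0^n)$ that exceeds the uniform bound of $\Gg$ on $C^n$.

\emph{The inductive step.} Given $K_j$, choose $\sigma\in C_c^\infty(V_j)$ with values in $[0,1]$, and let $C_j=\{\sigma=1\}$. We require that $K_j$ vanishes outside $C_j^n$, and that $C_j$ contains $C$ and all points at distance at least $1/(j+1)$ from the complement of $V_j$. The function
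$$r(p)=K_j[p]-\beta(p)$$
is lower semi-continuous. It is non-negative because $K_j[\cdot]$ is continuous and $\Gg\subseteq\Gg(K_j)$. By \Cref{lemma:quad}, we can write $\sqrt r=\sup_iQ_i[\cdot]$ on $\Mm_1$.

Choose non-negative $C^\infty$ functions $s_1,s_2,\dots$, with disjoint supports inside one compact subset of $B_{j+1}$, such that $s_i(y_i)>0$ for some $y_i\in\X$. With $s=\sum_is_i$, define
\begin{align*}
K_{j+1}(x^n)=K_j(x^n)&+\sigma(x_1)\cdots\sigma(x_{n-2})\,s(x_{n-1})s(x_n)\\
&-2\,\sigma(x_1)\cdots\sigma(x_{n-1})\sum_iQ_i(x_1,x_2)\,s_i(x_n)\,.
\end{align*}
Here we use $n\geq3$. Multiplying each $s_i$ by a small enough positive constant, we ensure that both series converge in $C^\infty$ and that $\|K_{j+1}-K_j\|_{C^j}\leq2^{-j}$. For $p\in\Mm$, let $m=\langle p,\sigma\rangle$, $t_i=\langle p,s_i\rangle$ and $t=\sum_it_i$. Then
\begin{equation}\label{eq:gadget}
K_{j+1}[p]=K_j[p]+m^{n-2}t^2-2m^{n-3}\sum_it_i\,Q_i[\sigma p]\,.
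\end{equation}
Let $g\in\Gg$. If $m=0$, the added terms vanish. Otherwise, put $q=\sigma p/m\in\Mm_1$. As $K_j-g$ vanishes outside $C_j^n$, we have $(K_j-g)[p]=m^n(K_j-g)[q]\geq m^nr(q)$. Moreover, $Q_i[\sigma p]\leq m^2\sqrt{r(q)}$. Hence
$$(K_{j+1}-g)[p]\geq m^{n-2}\big(m\sqrt{r(q)}-t\big)^2\geq0\,,$$
which completes the induction.

\emph{The limit.} The sequence $(K_j)$ converges in $C^\infty$ to a kernel $K$ that vanishes outside $V^n$, and $\Gg\subseteq\Gg(K)$. By \eqref{eq:gadget}, $K[p]=K_j[p]$ whenever $p$ is supported in $V_j$.

Let $g\in\Gg(K)$, and let $p\in\Mm_1$ be supported in $V$. Choose $j$ so large that $p$ is supported in $C_j$, and use the notation of step $j$. For each $i$, add mass at $y_i$ to $p$, so as to obtain a measure $p'$ with $t=t_i=\max(Q_i[p],0)$. Since $\sigma p'=p$, \eqref{eq:gadget} gives
$$g[p]\leq g[p']\leq K_{j+1}[p']=K_j[p]-\max(Q_i[p],0)^2\,.$$
Optimising over $i$, we get $g[p]\leq K_j[p]-r(p)=\beta(p)$. By \Cref{lemma:basic}, $g$ vanishes outside $V^n$. So, for an arbitrary $p\in\Mm$, we have $g[p]=g[p|_V]\leq\beta(p|_V)\leq\beta(p)$. Robustness yields $g\in\Gg$.
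\end{proof}

\section{Fractional forests}\label{sec:forests}

We now need a robust family without measurable maximal elements. Choose a Cantor set $Y\subseteq\X\cap B_0$ and a point $o\in(\X\cap B_0)\setminus Y$. Identify $Y$, by a homeomorphism, with the compact group $\mathrm{SL}_2(\Z_3)\times\Z_3$, where $\Z_3$ denotes the $3$-adic integers. Write $dy$ for its Haar probability measure, which is right-invariant. Let
$$a=\Big(\begin{pmatrix}1&2\\0&1\end{pmatrix},0\Big)\,,\qquad b=\Big(\begin{pmatrix}1&0\\2&1\end{pmatrix},0\Big)\,,\qquad z=(\mathrm{Id},1)\,.$$
By Sanov's theorem, $a$ and $b$ freely generate a free group $F_2$. So $\Gamma=\langle a,b,z\rangle$ is isomorphic to $F_2\times\Z$, with $z$ central.

Make $Y$ into a graph with edges $\{y,ys\}$, for $y\in Y$ and $s\in\{a,b,z\}$. Its connected components are the orbits $y\Gamma$, and each is a copy of the Cayley graph of $\Gamma$. For a non-negative function $f$ on the edges and a finite non-empty $S\subseteq Y$, let
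$$\Delta(S)=|S|-1-\sum_{e\subseteq S}f(e)\,.$$
We call $f$ a \emph{fractional forest} if $\Delta(S)\geq0$ for all such $S$. These are the inequalities of the forest polytope \citep{edmonds1971}.

We will use Reiter's criterion \citep[Theorem G.3.1]{bekka2008}: a finitely generated group is amenable if it carries probability vectors $m_\ell$ such that $\sum_\gamma|m_\ell(s^{-1}\gamma)-m_\ell(\gamma)|\to0$ for each generator $s$. The group $\Gamma$ is not amenable, as it contains $F_2$. The nesting of minimisers in the next proof is a standard feature of submodular functions \citep{topkis1978}.

\begin{proposition}\label{prop:forest}
Let $f$ be a fractional forest such that $y\mapsto f(\{y,ys\})$ is Haar measurable for each $s\in\{a,b,z\}$. Then $\inf_{S\supseteq e}\Delta(S)>0$ for some edge $e$.
\end{proposition}
\begin{proof}
Assume that the infimum is zero for every edge. We will deduce that $\Gamma$ is amenable. Since $f\geq0$, we have
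\begin{equation}\label{eq:submod}
\Delta(S\cup S')+\Delta(S\cap S')\leq\Delta(S)+\Delta(S')\qquad\text{if }S\cap S'\neq\varnothing\,.
\end{equation}
If instead $S$ and $S'$ are disjoint and no edge joins them, then
\begin{equation}\label{eq:disc}
\Delta(S\cup S')=\Delta(S)+\Delta(S')+1\,.
\end{equation}
For a finite non-empty subset $T$ of an orbit and $\lambda>0$, define
$$\phi_T(\lambda)=\inf_{S\supseteq T}\big(\Delta(S)+\lambda|S|\big)\,.$$
By \eqref{eq:disc}, only sets whose connected components all meet $T$ are relevant. For $\lambda$ in a compact subset of $(0,+\infty)$ we can also bound their size, which leaves finitely many sets. So the infimum is attained and $\phi_T$ is concave and locally piecewise linear. Wherever $\phi_T$ is differentiable, its derivative is the size of any minimiser.

By \eqref{eq:submod}, there is a smallest minimiser $S_\lambda(T)$. Let $T\subseteq T'$, $S=S_\lambda(T)$ and $S'=S_\lambda(T')$. The set $S\cup S'$ is a competitor for $T'$, so \eqref{eq:submod} shows that $S\cap S'$ is a minimiser for $T$. Hence $S_\lambda(T)\subseteq S_\lambda(T')$. Again by \eqref{eq:submod},
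\begin{equation}\label{eq:subadd}
\phi_{T\cup T'}\leq\phi_T+\phi_{T'}\qquad\text{if }T\cap T'\neq\varnothing\,.
\end{equation}
Our assumption says that $\phi_e(0+)=0$ for every edge. Every $T$ lies in a finite connected union of edges, so $\phi_T(0+)=0$ by \eqref{eq:subadd}.

Fix an integer $\ell\geq1$ and set
$$h_T(v)=\int_0^{1/\ell}\mathbf 1\{v\in S_\lambda(T)\}\,d\lambda\,,\qquad v\in Y\,.$$
Integrating the derivative of $\phi_T$ gives $\|h_T\|_1=\sum_vh_T(v)=\phi_T(1/\ell)$. If $T\subseteq T'$, then $h_T\leq h_{T'}$, and therefore
\begin{equation}\label{eq:l1}
\|h_{T'}-h_T\|_1=\phi_{T'}(1/\ell)-\phi_T(1/\ell)\,.
\end{equation}

Now let $T_y=\{y,yz^\ell\}$. A set $S\supseteq T_y$ is either disconnected, so that $\Delta(S)\geq1$, or connected, so that $|S|>\ell$. Hence $1\leq\|h_{T_y}\|_1\leq3$, where the upper bound comes from $S=T_y$. Let $s\in\{a,b,z\}$. Because $z$ is central, $T_y\cup T_{ys}$ is obtained from either $T_y$ or $T_{ys}$ by attaching the two edges $e=\{y,ys\}$ and $e'=\{yz^\ell,yz^\ell s\}$. By \eqref{eq:subadd} and \eqref{eq:l1},
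$$\|h_{T_y}-h_{T_{ys}}\|_1\leq2\phi_e(1/\ell)+2\phi_{e'}(1/\ell)\,.$$

For $\gamma\in\Gamma$, let $m_\ell(\gamma)=\int h_{T_y}(y\gamma)\,dy$. The integrand is measurable, since the event $y\gamma\in S_\lambda(T_y)$ is determined by countably many comparisons between jointly measurable functions of $(y,\lambda)$. We have $1\leq\sum_\gamma m_\ell(\gamma)\leq3$. By right-invariance, $m_\ell(s^{-1}\gamma)=\int h_{T_{ys}}(y\gamma)\,dy$, and so
$$\sum_{\gamma\in\Gamma}|m_\ell(s^{-1}\gamma)-m_\ell(\gamma)|\leq4\int\phi_{\{y,ys\}}(1/\ell)\,dy\,.$$
The last integrand is at most $3$ and tends to zero as $\ell\to\infty$. After normalisation, the vectors $m_\ell$ satisfy Reiter's criterion, a contradiction.
\end{proof}

\begin{proposition}\label{prop:smoothobs}
For every $n\geq3$ there is a smooth obstruction of order $n$.
\end{proposition}
\begin{proof}
For an edge $e=\{x,y\}$, let $F_e$ be the set of rearrangements of $(x,y,o,\dots,o)\in\X^n$, and let $F=\bigcup_eF_e$. For $g\geq0$ vanishing outside $F$, put $f_g(e)=\sum_{u\in F_e}g(u)$. Then
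\begin{equation}\label{eq:edges}
g[p]=p(o)^{n-2}\sum_{e=\{x,y\}}f_g(e)\,p(x)p(y)\,.
\end{equation}
Let $\Gg$ consist of those $g$ for which $f_g$ is a fractional forest. This family contains $0$ and is bounded by $1$. We show that it is robust.

Let $S\subseteq\X\setminus\{o\}$ be finite, $\lambda>0$, and $p=\lambda\delta_o+\sum_{x\in S}\delta_x$. Set $\rho(S)=|S|-1$ if $S$ contains an edge, and $\rho(S)=0$ otherwise. We claim that
\begin{equation}\label{eq:beta}
\beta(p)\leq\lambda^{n-2}\rho(S)\,.
\end{equation}
The ordered pairs that form an edge make up a compact set that misses the diagonal. So we can choose disjoint open neighbourhoods $U_x$ of the points $x\in S\cup\{o\}$ such that $U_o$ misses $Y$, no edge lies inside one $U_x$, and no edge joins $U_x$ to $U_y$ unless $\{x,y\}$ is an edge. Let $p'\to p$. Then $\limsup p'(o)\leq\lambda$, $p'(U_x)\to1$ for $x\in S$, and the mass outside the neighbourhoods tends to zero. In \eqref{eq:edges} for $g[p']$, the edges with an endpoint outside the neighbourhoods thus contribute $o(1)$, uniformly in $g\in\Gg$.

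Draw one point from $p'(\cdot\,|\,U_x)$ for each $x\in S$, independently, and call the resulting set $S'$. The sum over the remaining edges is at most $1+o(1)$ times the expectation of $\sum_{e\subseteq S'}f_g(e)$. This random variable never exceeds $\rho(S)$, which proves \eqref{eq:beta}.

Now let $g\geq0$ satisfy $g[\cdot]\leq\beta$, and suppose that $g(u)>0$. Let $o$ occur $k$ times in $u$, and let $S$ be the set of the other points of $u$. By \eqref{eq:beta}, $\lambda^kg(u)\leq\lambda^{n-2}\rho(S)$ for all $\lambda>0$. This forces $k=n-2$ and $\rho(S)>0$, so $u\in F$. Taking $\lambda=1$ in \eqref{eq:beta} then shows that $f_g$ is a fractional forest. So $\Gg$ is robust.

By \Cref{thm:universal}, with $C=Y\cup\{o\}$, we have $\Gg=\Gg(K)$ for a smooth $K$ vanishing outside $O^n$. It is copositive, as $0\in\Gg$. If $g\in\Gg$ is universally measurable, \Cref{prop:forest} applied to $f_g$ gives an edge $e$ with $\xi=\inf_{S\supseteq e}\Delta(S)>0$. Then $g+\xi\one u\in\Gg$ for any $u\in F_e$.
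\end{proof}

\section{From e-variables to e-processes}\label{sec:proc}

\Cref{prop:reduction} does not carry over directly. A majoriser of an e-process could use up the available room before or after round $n$, and leave none at round $n$. We prevent this with two devices. Two further rounds make the expectation exactly one on a hyperplane of null laws, which fixes all later values. A telescoping term then makes stopping at round $n$ irrelevant on one side of the hyperplane, and stopping at the other early rounds irrelevant on the opposite side.

\begin{proposition}\label{prop:proc}
Let $K$ be a smooth obstruction of order $n$. Then \Cref{thm:smooth}(b) holds with $N=n+2$ in place of $5$.
\end{proposition}
\begin{proof}
We may assume that $\|K\|\leq1$. By \Cref{lemma:anchor}, some finitely supported $P_w\in\Hh_0$ charges $w$. Choose a smooth $\chi\geq0$ that vanishes on $A\cup O$, with $\langle P_w,\chi\rangle=2$. Let $\psi=\chi-1$ and $c=\|\psi\|\geq1$. For $P\in\Hh$ we write $\theta=\langle P,\psi\rangle\in[-1,c]$.

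Given a finite set, \Cref{lemma:anchor} provides a finitely supported element of $\Hh_0$ that charges all its points and has $\theta<0$. Mixing it with $P_w$, for which $\theta=1$, we obtain one with $\theta=0$.

\emph{Step 1: construction.} Let $\kappa=2(n^n+1)+c^2$ and $I=\{1,\dots,N-1\}\setminus\{n\}$. Set $b_t=\kappa$ for $t\in I$, $b_n=-\kappa$, and $b_t=0$ otherwise. For $t\leq N$ let $D_t=L_t+R_t$, where
$$L_t=\sum_{s=1}^t(b_{s-1}-b_s)\psi(x_s)\,,\qquad
R_t=\begin{cases}0&\text{if }t=0;\\ c\kappa+c^2&\text{if }t\in I;\\ K(x^n)+\kappa&\text{if }t=n;\\ K(x^n)\psi(x_{n+1})\psi(x_{n+2})&\text{if }t=N.\end{cases}$$
For $t>N$ let $L_t=L_NW_t/W_N$ and $R_t=R_NW_t/W_N$. The process in the statement is then $E=W-\ee(L+R)$, and it is non-negative for small $\ee$.

Under any $P\in\Hh$, $L_t+\theta b_t$ is a martingale starting at $0$. Indeed, it equals $\sum_{s\leq t}(b_{s-1}-b_s)(\psi(X_s)-\theta)$ for $t\leq N$, and $b_t=0$ for $t\geq N$. Hence a non-negative process $W-\ee(L+R')$ with $R'_0=0$ is an e-process if, and only if,
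\begin{equation}\label{eq:valid}
\Ex_PZ'_\tau\geq0\,,\qquad\text{where }Z'_t=R'_t-\theta b_t\,,
\end{equation}
for all $P\in\Hh$ and all bounded stopping times $\tau\geq1$.

Let $M$ be the martingale with $M_t=R_t$ for $t\geq N$. It satisfies
$$M_0=\theta^2\langle P^n,K\rangle\geq0\,,\qquad M_n=\theta^2K\,,\qquad|M_t|\leq c|\theta|\leq c^2\quad(t<N)\,.$$
For $Z_t=R_t-\theta b_t$, we have $Z_t\geq c^2\geq M_t$ when $t\in I$, and $Z_t=M_t$ when $t\geq N$. Also $Z_n-M_n=(1+\theta)(\kappa+(1-\theta)K)\geq0$. So \eqref{eq:valid} holds, and $E$ is an e-process.

\emph{Step 2: majorisers away from round $n$.} Let $E'=W-\ee(L+R')$ be a universally measurable e-process with $R'\leq R$. Necessarily $R'_0=0$. Fix a path $v$ of length $t\geq1$. Stop at $t$ if $X^t=v$, and at $\max(t,N)$ otherwise. Since $Z'\leq M$ from time $N$ on, \eqref{eq:valid} gives
\begin{equation}\label{eq:node}
0\leq M_0+P^t(\{v\})\big(Z'_t(v)-M_t(v)\big)\,.
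\end{equation}
Choose $P$ with $\theta=0$ that charges the points of $v$. Then $M_s=0$ for $s<N$, and we conclude that
\begin{equation}\label{eq:frozen}
R'_t\geq0\quad(t\in I)\,,\qquad R'_t=R_t\quad(t\geq N)\,.
\end{equation}

\emph{Step 3: majorisers at round $n$.} Let $g=R_n-R'_n\geq0$, so that $Z'_n=K-g+(1+\theta)\kappa$. We show that $g\in\Gg(K)$. Suppose that $u\in\X^n$ has only $k<n$ coordinates in $O$. Use \Cref{lemma:anchor} with a small mass $\xi$ on the points of $u$ in $O$, and a small mass $\zeta$ on its points outside $O\cup A$. Then $1+\theta\leq n\zeta\|\chi\|$, $P^n(\{u\})\geq\xi^k\zeta^{n-k}$, and $M_0\leq c^2(n\xi)^n$. As $K(u)=0$, \eqref{eq:node} yields
$$g(u)\leq n\zeta\|\chi\|\kappa+c^2n^n(\xi/\zeta)^{n-k}\,.$$
Letting $\xi\to0$ and then $\zeta\to0$, we see that $g$ vanishes outside $O^n$.

If $P\in\Hh_0$ is finitely supported in $O\cup A$, then $\theta=-1$, and \eqref{eq:valid} with $\tau=n$ reads $(K-g)[P]\geq0$. \Cref{lemma:anchor} and homogeneity now give $g\in\Gg(K)$.

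\emph{Step 4: a strict improvement.} As $K$ is an obstruction, there are $u$ and $\xi>0$ with $\tilde g=g+\xi\one u\in\Gg(K)$. Let $J=K-\tilde g$. By \Cref{lemma:basic}, $\|J\|\leq n^n+1$ and $\langle P^n,J\rangle\geq0$ for all $P$. Increase $E'$ by $\ee\xi$ on the path $u$. The corresponding process $Z''$ agrees with $Z'$ on all other paths, and $Z''_n=J+(1+\theta)\kappa$. We verify \eqref{eq:valid} for $Z''$, given $P\in\Hh$ and $\tau\geq1$.

Suppose that $\theta\geq0$. Then $Z''_n(u)\geq c^2\geq M_n(u)$. Let $\tau'=N$ on $\{\tau=n,\ X^n=u\}$, and $\tau'=\tau$ elsewhere. Since $Z'_N=M_N$ by \eqref{eq:frozen}, we have $\Ex_PZ''_\tau\geq\Ex_PZ'_{\tau'}\geq0$.

Suppose that $\theta<0$. Consider the martingale $\tilde M_t=M_t-\theta^2\,\Ex_P[\tilde g(X^n)\,|\,X^t]\leq M_t$. By \eqref{eq:frozen}, $Z''_t\geq|\theta|\kappa\geq M_t$ for $t\in I$, and $Z''_t=M_t$ for $t\geq N$. At round $n$ we have $\tilde M_n=\theta^2J$, so
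$$Z''_n-\tilde M_n=(1+\theta)\big(\kappa+(1-\theta)J\big)\geq0\,.$$
Therefore $\Ex_PZ''_\tau\geq\tilde M_0=\theta^2\langle P^n,J\rangle\geq0$. So the increased process is an e-process, and $E$ is inexhaustible.
\end{proof}

\begin{proof}[Proof of \Cref{thm:smooth}]
Part (a) follows from \Cref{prop:reduction}, together with \Cref{prop:two} for $n=2$ and \Cref{prop:smoothobs} for $n\geq3$. Part (b) is \Cref{prop:proc} applied to a smooth obstruction of order $3$.
\end{proof}

\section{When improvements can be exhausted}\label{sec:positive}

We return to an arbitrary closed $\X$. A classical exhaustion argument gives maximal majorisers whenever countably many numbers suffice to detect an improvement.

\begin{proposition}\label{prop:positive}
Let $\Hh$ be rich and $E$ an e-process.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(a)] If $\X$ is countable, $E$ has a maximal majoriser.
\item[(b)] If each $E_t$ is lower semi-continuous, $E$ has a majoriser that is maximal among the lower semi-continuous e-processes.
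\item[(c)] For every Borel probability measure $\nu$ on $\X$, $E$ has a majoriser $E^\star$ such that any e-process majorising $E^\star$ agrees with it $\nu^t$-almost everywhere, for all $t$.
\end{enumerate}
The same holds for $n$-round e-variables.
\end{proposition}
\begin{proof}
By \Cref{lemma:anchor}, the values of all e-processes on a given path are bounded. So the limit of an increasing sequence of e-processes is finite, and it is an e-process by monotone convergence. Such limits also preserve lower semi-continuity. In case (b) we only consider lower semi-continuous processes.

In case (a), take the functionals $E\mapsto E_t(v)$. In case (b), take $E\mapsto\inf_GE_t$, with $G$ in a countable base of non-empty open sets of $\X^t$. In case (c), take $E\mapsto\langle\nu^t,\arctan E_t\rangle$. Each family is countable and consists of bounded non-decreasing functionals. List it as $(F_i)_{i\geq1}$, with every member repeated infinitely often.

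Starting from $E^1=E$, choose $E^{i+1}\geq E^i$ so that $F_i(E^{i+1})$ is within $1/i$ of the supremum of $F_i$ over the majorisers of $E^i$. Let $E^\star=\lim_iE^i$. If $E'\geq E^\star$, then $F_i(E')\leq F_i(E^\star)+1/i$ for all $i$. So every functional takes the same value on $E'$ and $E^\star$, which is the claim in each case. The proof for $n$-round e-variables is identical.
\end{proof}

\begin{proof}[Proof of \Cref{thm:main}]
If $\X$ is countable, all functions are Borel, and \Cref{prop:positive}(a) gives statements 2, 3 and 4. If $\X$ is uncountable, \Cref{thm:smooth} with $W\equiv1$ shows that all three fail, under either notion of measurability.
\end{proof}

\section{Conclusion}

For a single observation, and for conditional constraints, one can restrict attention to admissible procedures at no cost. For i.i.d.\ data on an uncountable space one cannot. The obstacle is measurability: a smooth e-variable can leave room for many mutually competing improvements, and no measurable rule uses all of that room.

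\Cref{prop:positive} shows two ways to recover an optimal class. One can admit only lower semi-continuous e-processes, or one can ignore improvements on the null sets of a fixed reference measure. By \Cref{thm:smooth}, the resulting classes necessarily contain e-processes that a Borel e-process strictly dominates, with a gain under some finitely supported sampling law.

We have not determined whether a continuous inexhaustible e-variable exists for $n=2$. It also remains open whether a minimal complete class exists when procedures are compared by their power, or by their expected log-growth, under all i.i.d.\ alternatives.

\begin{thebibliography}{99}\setlength{\itemsep}{0pt}
\bibitem[Adams(1988)]{adams1988} S.~Adams. Indecomposability of treed equivalence relations. \emph{Israel Journal of Mathematics}, 64, 1988.
\bibitem[Bekka et~al.(2008)]{bekka2008} B.~Bekka, P.~de~la Harpe, and A.~Valette. \emph{Kazhdan's Property (T)}. Cambridge University Press, 2008.
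\bibitem[Clerico(2024)]{clerico2024} E.~Clerico. Optimal e-value testing for properly constrained hypotheses. arXiv preprint, December 2024.
\bibitem[Clerico(2025)]{clerico2025} E.~Clerico. On the optimality of coin-betting for mean estimation. arXiv:2412.02640, revised 2025.
\bibitem[Clerico(2026)]{clerico2026} E.~Clerico. Sequential testing of conditionally constrained hypotheses. arXiv:2606.06769, 2026.
\bibitem[Dickinson et~al.(2013)]{dickinson2013} P.~J.~C. Dickinson, M.~D\"ur, L.~Gijben, and R.~Hildebrand. Irreducible elements of the copositive cone. \emph{Linear Algebra and its Applications}, 439, 2013.
\bibitem[Edmonds(1971)]{edmonds1971} J.~Edmonds. Matroids and the greedy algorithm. \emph{Mathematical Programming}, 1, 1971.
\bibitem[Hoffman and Pereira(1973)]{hoffman1973} A.~J. Hoffman and F.~Pereira. On copositive matrices with $-1,0,1$ entries. \emph{Journal of Combinatorial Theory, Series A}, 14, 1973.
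\bibitem[Kechris(1995)]{kechris1995} A.~S. Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.
\bibitem[Larsson et~al.(2025)]{larsson2025} M.~Larsson, A.~Ramdas, and J.~Ruf. Testing hypotheses generated by constraints. arXiv:2504.02974, 2025.
\bibitem[Orabona and Jun(2024)]{orabona2024} F.~Orabona and K.-S. Jun. Tight concentrations and confidence sequences from the regret of universal portfolio. \emph{IEEE Transactions on Information Theory}, 70, 2024.
\bibitem[Pemantle and Peres(2000)]{pemantle2000} R.~Pemantle and Y.~Peres. Nonamenable products are not treeable. \emph{Israel Journal of Mathematics}, 118, 2000.
\bibitem[Ramdas and Wang(2025)]{ramdas2025} A.~Ramdas and R.~Wang. \emph{Hypothesis Testing with E-values}. Foundations and Trends in Statistics, 2025.
\bibitem[Ramdas et~al.(2020)]{ramdas2020} A.~Ramdas, J.~Ruf, M.~Larsson, and W.~M. Koolen. Admissible anytime-valid sequential inference must rely on nonnegative martingales. arXiv:2009.03167, 2020.
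\bibitem[Topkis(1978)]{topkis1978} D.~M. Topkis. Minimizing a submodular function on a lattice. \emph{Operations Research}, 26, 1978.
\bibitem[Waudby-Smith and Ramdas(2024)]{waudby2024} I.~Waudby-Smith and A.~Ramdas. Estimating means of bounded random variables by betting. \emph{Journal of the Royal Statistical Society, Series B}, 86, 2024.
\end{thebibliography}

\appendix
\section{Omitted proofs}\label{app:proofs}

\begin{proof}[Proof of \Cref{lemma:anchor}]
Let $\Phi$ be a proper constraint for $\Hh_0$. Let $L$ be the linear hull of $\Phi(\X)$, which is also its affine hull. Relative to $L$, the origin is interior to a simplex with vertices in $\conv\Phi(\X)$. So it is interior to $\conv\Phi(A)$ for some finite $A$. It follows that there is a probability vector $\pi$ on $A$, with positive entries, such that $\langle\pi,\Phi\rangle=0$. It also follows that the linear map $q\mapsto(\sum_aq(a),\sum_aq(a)\Phi(a))$ sends $\R^A$ onto $\R\times L$. Let $\Psi$ be a linear right inverse. For $p$ supported in $S$, the signed measure
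$$P=p+\pi-\Psi\big(|p|,\langle p,\Phi\rangle\big)$$
has total mass $1$ and satisfies $\langle P,\Phi\rangle=0$. Its masses on $A$ tend to those of $\pi$ as $p\to0$, which gives the claim.
\end{proof}

\begin{proof}[Proof of \Cref{lemma:basic}]
For $u\in\X^n$ and $p=\sum_i\delta_{u_i}$, we have $g(u)\leq g[p]\leq K[p]\leq n^n\|K\|$. If $u$ has only $k<n$ coordinates in $V$, put mass $\xi$ on its points in $V$ and mass $1$ on the others. Then $\xi^kg(u)\leq(n\xi)^n\|K\|$ for all $\xi>0$, so $g(u)=0$.

For the last claim, let $\hat P_r$ be the empirical measure of $r$ independent draws from $P$. In the sum defining $(K-g)[\hat P_r]$, the tuples of indices with a repetition make up a fraction $O(1/r)$ of the total. As $K-g$ is bounded, $0\leq\Ex_P(K-g)[\hat P_r]\to\langle P^n,K-g\rangle$.
\end{proof}

\begin{proof}[Proof of \Cref{lemma:quad}]
For probability measures $p$ and $q$ on $\bar U$, consider the Gaussian kernel distance, given by
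$$\|p-q\|_*^2=\iint e^{-\|x-y\|_2^2}\,d(p-q)(x)\,d(p-q)(y)\,.$$
It is a metric because the Gaussian has a strictly positive Fourier transform. It is weakly continuous, so by compactness it induces the weak topology.

Fix $q\in\Mm_1$ and $\alpha<f(q)$. There is $\delta>0$ such that $f(p)>\alpha$ whenever $\|p-q\|_*<\delta$. As $f\geq0$, the function
$$p\mapsto\alpha-|\alpha|\,\delta^{-2}\|p-q\|_*^2$$
lies below $f$ on $\Mm_1$, and it equals $\alpha$ at $q$. On probability measures it has the form $Q[p]$, with $Q\in C^\infty(\R^d\times\R^d)$. Thus $f$ is a supremum of continuous functions of this form. Since $\Mm_1$ is a separable metric space, Lindel\"of's theorem gives a countable subfamily with the same supremum.
\end{proof}

\end{document}
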